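# How good can the centroid method be for many facilities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The centroid method places facilities without reference to the way distance is measured. We ask what this must cost when $p$ interacting facilities are located without constraints in $\mathbb R^d$, all links being measured by one unknown gauge of skewness at most $\sigma$. For the minisum objective the usual method has worst-case ratio exactly $1+p\sigma$. With suitably corrected weights it guarantees a ratio arbitrarily close to $(\sigma+1)\lambda_d/2$, for all these gauges at once and for any $p$. Here $\lambda_d$ is the maximal projection constant in dimension $d$. For norms the ratio is $4/3$ in the plane and the golden ratio in three-space.

The same bound holds for the minimax objective and for all $\ell_q$ objectives in between. For minisum and minimax a layout meeting the bound is found by one linear programme, and no smaller constant is valid for all networks, however the layout is chosen. We also determine the best minisum ratio for any prescribed finite family of gauges. For the rectilinear and Euclidean norms together it is $(1+d^{1/4})/2$.

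*Keywords:* Multifacility location; Centroid; Gauge; Relative regret; Projection constant

## 1. Introduction

The multifacility Weber problem, which goes back to Miehle (1958), is the basic continuous location model for facilities that interact. We use it in the following form.

A *network* consists of finitely many fixed destinations in $\mathbb R^d$, $p$ new facilities, and $m$ directed links with weights $w_e>0$. A link joins two facilities, or a facility and a destination. Each facility is connected to some destination by a chain of links, directions being ignored. A *layout* $X$ assigns positions $x_1,\dots,x_p\in\mathbb R^d$ to the facilities, and so determines the weighted link vectors
$$r_e(X)=w_e\,(\text{head of }e-\text{tail of }e).$$
Distance is measured by a *gauge* $\nu$, i.e. a finite, convex, positively homogeneous function that is positive outside the origin. Its *skewness* is $\max_{x\ne0}\nu(-x)/\nu(x)$ (Plastria, 2009), so norms have skewness 1. For a fixed $q\in[1,\infty]$ one has to minimise
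$$f_\nu(X)=\big\|\big(\nu(r_1(X)),\dots,\nu(r_m(X))\big)\big\|_q. \tag{1}$$
This is the *minisum* problem when $q=1$ and the *minimax* problem when $q=\infty$. We write $f_\nu^*$ for the minimum.

The centroid method minimises instead
$$\sum_e c_e\,|\text{head of }e-\text{tail of }e|^2, \tag{2}$$
where $|\cdot|$ is the Euclidean norm and all $c_e>0$, the usual choice being $c=w$ (see e.g. White, 1971). In the unique solution every facility is the $c$-weighted centroid of its neighbours. We call it the *centroid layout* for $c$. By the maximum principle it lies in the convex hull of the destinations.

Plastria (2016) proved that for one facility the centroid solves the minisum problem within a factor $\sigma+1$, for any gauge of skewness $\sigma$. The notable feature of this result is that the centroid is computed without knowing the gauge. A gauge is only a model of real travel cost, so a solution that is good for every gauge has a value that an exact solution for one of them lacks. Does such a solution still exist when there are many facilities, and how good can it be?

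The answer involves a constant from the geometry of normed spaces. Let
$$\lambda_d=\sup\sum_{e,f}t_et_f\,|P_{ef}|, \tag{3}$$
the supremum being over all orthogonal projection matrices $P$ of rank $d$, of any size, and all Euclidean unit vectors $t\ge0$. Allowing smaller ranks does not change it, since one may add an identity block to $P$ and zeros to $t$.

By a formula of Chalmers and Lewicki (2009), $\lambda_d$ is the largest absolute projection constant of a $d$-dimensional real normed space, a quantity studied since Grünbaum (1960). Our proofs use only (3). The Cauchy–Schwarz inequality gives $\lambda_d\le\sqrt d$, and it is known that
$$\lambda_1=1,\qquad\lambda_2=\tfrac43,\qquad\lambda_3=\tfrac{1+\sqrt5}2$$
(Chalmers & Lewicki, 2010; Deręgowska & Lewandowska, 2023).

**Theorem 1.** *Let $d\ge1$, $\sigma\ge1$ and*
$$\kappa=\frac{\sigma+1}{2}\,\lambda_d .$$

*(a) For every network in $\mathbb R^d$ and every $q\in[1,\infty]$ there is a layout $X$ in the convex hull of the destinations such that*
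$$f_\nu(X)\le\kappa f_\nu^*\quad\text{for all gauges $\nu$ of skewness at most $\sigma$.} \tag{4}$$
*It may be taken to be a limit of centroid layouts.*

*(b) For $q\in\{1,\infty\}$ and rational data (including $\sigma$), a layout in this convex hull satisfying (4) can be computed in polynomial time, by solving one linear programme.*

*(c) For $q\in\{1,\infty\}$ and every $\kappa'<\kappa$ there are a network in $\mathbb R^d$ and finitely many gauges of skewness at most $\sigma$ such that every layout $X$ has $f_\nu(X)>\kappa'f_\nu^*$ for one of these gauges.*

Thus any minisum or minimax problem in the plane, of whatever size, has a single layout that is within $4/3$ of the optimum for every norm, and $4/3$ is best possible.

The closest earlier guarantees that we know of come from network routing, and they grow with the network. Averaging the random 0-extensions of Leighton and Moitra (2010) gives a minisum ratio $O(\log n/\log\log n)$ for all norms, where $n$ is the number of destinations. Goranci, Henzinger, Räcke and Sricharan (2026) recently showed that suitable resistances make one electrical flow an oblivious routing with logarithmic competitive ratio. By the argument of Theorem 3 below, this yields a centroid layout with minisum ratio $O(\sigma\log(p+1))$. In both cases the coefficients do not depend on the positions of the destinations. Ours do, which is what allows a bound in terms of $d$ and $\sigma$ alone. Gravin and Jia (2026) study the effect of choosing between the rectilinear and Euclidean norms in clustering, where facilities do not interact.

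We borrow three ideas from functional analysis. Adjusting weights until an orthogonal projection behaves well in a non-Euclidean norm is the change of density of Lewis (1978). The description of $\lambda_d$ by eigenvalues of weighted sign matrices is found in Chalmers and Lewicki (2009) and Basso (2019). The averaging in Lemma 5 is a finite version of the linearisation of Lipschitz maps by Lindenstrauss (1964).

## 2. Comparison of the centroid layout and the optimum in value

Write a layout as a $p\times d$ matrix $X$ with rows $x_i^\top$. The vectors $r_e(X)^\top$ are then the rows of
$$R(X)=A+BX, \tag{5}$$
where the $m\times d$ matrix $A$ holds the contributions of the destinations and $B$ is the weighted incidence matrix of links and facilities. Formulas (1) and (5) make sense for arbitrary real matrices $A$ and $B$. In that generality we speak of a *matrix problem*.

We will constantly use the one-dimensional gauge
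$$\nu_\sigma(s)=\max\{s,-\sigma s\}=\frac{\sigma+1}2\,|s|-\frac{\sigma-1}2\,s. \tag{6}$$
For a matrix $T$, let $T^\sigma$ be the nonnegative matrix with entries $\nu_\sigma(T_{ef})$. For matrices $\|\cdot\|_q$ denotes the operator norm on $\ell_q$.

**Lemma 2.** *In a matrix problem, suppose that $X$ and an $m\times m$ matrix $T$ satisfy*
$$TB=0,\qquad TA=A+BX. \tag{7}$$
*Then $f_\nu(X)\le\|T^\sigma\|_q\,f_\nu^*$ for every gauge $\nu$ of skewness at most $\sigma$.*

**Proof.** By (7) we have $R(X)=TR(Y)$ for every $Y$. Since $\nu(sx)\le\nu_\sigma(s)\nu(x)$ for all real $s$, the triangle inequality gives
$$\nu(r_e(X))\le\sum_f\nu_\sigma(T_{ef})\,\nu(r_f(Y)).$$
Take $\ell_q$ norms and minimise over $Y$. □

This already settles the behaviour of the usual method. The case $p=1$ is the bound of Plastria (2016).

**Theorem 3.** *For $q=1$ the centroid layout $X$ for $c=w$ satisfies $f_\nu(X)\le(1+p\sigma)f_\nu^*$ for every gauge of skewness at most $\sigma$. For no $d$, $p$ and $\sigma$ can this factor be lowered.*

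**Proof.** Write $B=WB_0$, where $W=\operatorname{diag}(w)$ and $B_0$ is the unweighted incidence matrix, and let $L=B_0^\top WB_0$. The minimiser of (2) is $X=-L^{-1}B_0^\top A$, so (7) holds with
$$T=I-WB_0L^{-1}B_0^\top.$$
Merge all destinations into one vertex and view the $w_e$ as conductances. Column $f$ of $I-T$ is then the unit electrical current between the ends of link $f$. Such a current has no directed cycle, so it is a convex combination of simple paths. The graph has $p+1$ vertices, so the column has $\ell_1$ norm at most $p$. Hence every column sum of $T^\sigma$ is at most $1+p\sigma$, and Lemma 2 applies.

For the second claim take the gauge $\nu_\sigma$ on the line, with destinations 0 and 1. Use links of weight 1 from facility 1 to destination 0 and from facility $i+1$ to facility $i$ ($i<p$). Add a link of weight $\varepsilon$ from facility $p$ to destination 1. Placing all facilities at 0 costs $\varepsilon$. The centroid layout is $x_i=i\varepsilon/(1+p\varepsilon)$, and it costs $\varepsilon(1+p\sigma)/(1+p\varepsilon)$. Let $\varepsilon\to0$. In $\mathbb R^d$, put this example on the first axis and add the absolute values of the other coordinates to the gauge. □

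So the usual method becomes arbitrarily bad as facilities are added, even on the line.

## 3. Correction of the weights

The fault lies in the choice $c=w$. We now choose the weights by a fixed point argument, which turns the Euclidean estimate (3) into an estimate in $\ell_q$.

**Theorem 4.** *Consider any matrix problem, $q\in[1,\infty]$, $\sigma\ge1$ and $\varepsilon>0$. There is a positive diagonal matrix $D$ such that any minimiser $X$ of $\sum_eD_{ee}^2|r_e(X)|^2$ satisfies (7) for some $T$ with*
$$\|T^\sigma\|_q\le\kappa+m\varepsilon.$$

**Proof.** For a positive diagonal $D$, let $P_D$ be the orthogonal projection onto the column space of $(DA\;\;DB)$ minus the orthogonal projection onto the column space of $DB$. The two spaces are nested, and their dimensions do not depend on $D$. So $P_D$ is an orthogonal projection of rank at most $d$ that varies continuously with $D$.

For any weighted least squares solution $X$ we have $P_DDB=0$ and $P_DDA=D(A+BX)$. Therefore (7) holds with
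$$T=D^{-1}P_DD,\qquad\text{and}\qquad T^\sigma=D^{-1}P_D^\sigma D. \tag{8}$$
The matrix $P_D^\sigma$ is symmetric, with entries in $[0,\sigma]$. As $P_D$ is positive semidefinite, (6) and (3) give for every $t\ge0$
$$t^\top P_D^\sigma t=\frac{\sigma+1}2\sum_{e,f}t_et_f|(P_D)_{ef}|-\frac{\sigma-1}2\,t^\top P_Dt\le\kappa|t|^2. \tag{9}$$

For $t>0$ put $D(t)=\operatorname{diag}(t_e^{1-2/q})$, with $1/\infty=0$. Let $\mathbf 1$ be the all-ones vector, and consider the nonempty compact convex set
$$\Delta=\Big\{t\in\mathbb R^m\ \Big|\ \sum_et_e=1,\ \ t_e\ge\frac{\varepsilon}{m(\sigma+\varepsilon)}\text{ for all }e\Big\}.$$
The continuous map
$$t\longmapsto\frac{P_{D(t)}^\sigma t+\varepsilon\mathbf 1}{\|P_{D(t)}^\sigma t+\varepsilon\mathbf 1\|_1}$$
sends $\Delta$ into itself, because the denominator is at most $m(\sigma+\varepsilon)$. By Brouwer's theorem it has a fixed point $t$. Take $D=D(t)$, so that $P_D^\sigma t+\varepsilon\mathbf 1=\theta t$ for some $\theta>0$. Multiplying by $t^\top$, and using (9) and $|t|^2\ge1/m$, we find
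$$\theta\le\kappa+m\varepsilon,\qquad P_D^\sigma t\le\theta t. \tag{10}$$

It remains to show that $K=T^\sigma$ has norm at most $\theta$, which is an instance of the Schur test. Let $z=D^{-1}t$ and $y=Dt$, so $z_e=t_e^{2/q}$ and $y_e=t_e^{2-2/q}$. By (8), (10) and the symmetry of $P_D^\sigma$,
$$Kz\le\theta z,\qquad K^\top y\le\theta y.$$
If $q=\infty$ then $z=\mathbf 1$, so all row sums of $K$ are at most $\theta$, as required. If $q<\infty$ then $y_e=z_e^{q-1}$, and Hölder's inequality gives for every $s\ge0$
$$\begin{aligned}
\sum_e\Big(\sum_fK_{ef}s_f\Big)^q&\le\sum_e\Big(\sum_fK_{ef}z_f\Big)^{q-1}\sum_fK_{ef}\frac{s_f^q}{y_f}\\
&\le\theta^{q-1}\sum_f\frac{s_f^q}{y_f}\sum_ey_eK_{ef}\ \le\ \theta^q\sum_fs_f^q .
\end{aligned}$$
Since $K$ is nonnegative, this proves $\|K\|_q\le\theta$. □

**Proof of Theorem 1(a).** For a network, the layout of Theorem 4 is the centroid layout for $c_e=D_{ee}^2w_e^2$. By Lemma 2 it satisfies (4) with $\kappa+m\varepsilon$ in place of $\kappa$. All these layouts lie in the convex hull of the destinations, so they converge along some sequence $\varepsilon\to0$. The limit satisfies (4), because every $f_\nu$ is continuous. □

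Brouwer's theorem gives no efficient way to find the weights. But they are not needed in order to find a good layout, since conditions (7) are linear in the pair $(T,X)$.

**Proof of Theorem 1(b).** For $q=1$ consider the linear programme in the variables $\theta,X,T,K$:
$$\begin{aligned}
\min\quad&\theta\\
\text{subject to}\quad&TB=0,\qquad TA=A+BX,\\
&K_{ef}\ge T_{ef},\qquad K_{ef}\ge-\sigma T_{ef}&&\text{for all }e,f,\\
&\textstyle\sum_eK_{ef}\le\theta&&\text{for all }f.
\end{aligned}$$
Add variables and constraints expressing each $x_i$ as a convex combination of the destinations. For $q=\infty$ bound the row sums of $K$ instead of its column sums.

The programme has polynomial size. By Theorem 4 it has feasible solutions of value at most $\kappa+m\varepsilon$ for every $\varepsilon>0$, so its optimal value is at most $\kappa$. By Lemma 2 every optimal $X$ satisfies (4). □

The computation does not use the value of $\lambda_d$. The optimal $\theta$ is itself a guarantee for the network at hand, and it may be smaller than $\kappa$.

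## 4. Comparison with the best possible layout

Could some entirely different method do better? For a problem and a family $\mathcal G$ of gauges, define the *regret ratio*
$$\rho=\inf_X\ \sup_{\nu\in\mathcal G}\ \frac{f_\nu(X)}{f_\nu^*}.$$
From now on we exclude the trivial problems in which $R(X)=0$ for some $X$, so that all $f_\nu^*$ are positive.

Networks are very special matrix problems. We first show that they are nevertheless as hard as any.

**Lemma 5.** *Fix $q\in[1,\infty]$ and a finite family $\mathcal G$ of gauges on $\mathbb R^d$. If some matrix problem has regret ratio $\rho$, then for every $\rho'<\rho$ some network in $\mathbb R^d$ has regret ratio greater than $\rho'$.*

**Proof.** Let the matrix problem be given by $A+BY$, with rows $r_e(Y)^\top$ ($e=1,\dots,m$) and objectives $F_\nu(Y)$. We build a network for each large integer $n$. All implied constants below are independent of $n$ and of the layout.

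Let $P$ be the orthogonal projection of $\mathbb R^m$ onto the column space of $B$. Fix a nonzero $C^2$ function $\psi\ge0$ on $\mathbb R^m$ that vanishes outside the unit ball. Put
$$H=\frac1nP+\frac1{n^2}(I-P),\qquad V=\{v\in\mathbb Z^m\mid |Hv|\le2\},$$
$$Z=\sum_{v\in\mathbb Z^m}\psi(Hv),\qquad\varphi_v=\psi(Hv)/Z.$$
The cells of the lattice $H\mathbb Z^m$ have diameter $O(1/n)$. Hence $Z\det H$ and $|V|\det H$ are Riemann sums with finite positive limits, and $|V|=O(Z)$.

The network has a facility for each $v\in V$, and two kinds of links. Here $\delta_e$ is the $e$-th unit vector of $\mathbb R^m$.

- *Main links* run from $v$ to $v+\delta_e$, with weight $\varphi_v^{1/q}$, for every $e$ and every $v$ with $\varphi_v>0$. Both ends belong to $V$.
- *Anchor links* run from each $v\in V$ to a destination at $A^\top v$, with weight $n^{-3/2}|V|^{-1/q}$.

Denote its objectives by $f_\nu$.

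Given $\nu\in\mathcal G$, take $Y$ optimal for $F_\nu$ and use the layout $x_v=(A+BY)^\top v$. Since $\sum_v\varphi_v=1$, the main links alone have cost exactly $F_\nu^*$. For $v\in V$ we have $|Pv|\le2n$, so $x_v-A^\top v=Y^\top B^\top Pv=O(n)$. The anchor links therefore add $O(n^{-1/2})$, and
$$f_\nu^*\le\big(1+O(n^{-1/2})\big)F_\nu^*. \tag{11}$$

Conversely, let $X$ be any layout and put $h_v=x_v-A^\top v$. Each gauge dominates a positive multiple of the Euclidean norm, so the anchor links show that
$$\frac1{|V|}\sum_{v\in V}|h_v|=O(n^{3/2})\,f_\nu(X)\qquad(\nu\in\mathcal G). \tag{12}$$
Consider the average displacement along the main links of type $e$,
$$\bar r_e=\sum_v\varphi_v\,(x_{v+\delta_e}-x_v)=A^\top\delta_e+\sum_{v\in V}(\varphi_{v-\delta_e}-\varphi_v)\,h_v.$$
By Taylor's formula, uniformly in $v$,
$$Z(\varphi_{v-\delta_e}-\varphi_v)=-\frac1n\big(P\nabla\psi(Hv)\big)_e+O(n^{-2}).$$
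The $m\times d$ matrix
$$-\frac1{nZ}\sum_{v\in V}P\,\nabla\psi(Hv)\,h_v^\top$$
has its columns in the column space of $B$. So it equals $BY$ for some $Y$, which does not depend on $\nu$. Using (12) and $|V|=O(Z)$ we obtain
$$|\bar r_e-r_e(Y)|=O(n^{-2})\,\frac1Z\sum_{v\in V}|h_v|=O(n^{-1/2})\,f_\nu(X).$$
By Jensen's inequality the $\ell_q$ norm of $(\nu(\bar r_e))_e$ is at most the cost of the main links. It follows that
$$F_\nu(Y)\le\big(1+O(n^{-1/2})\big)f_\nu(X)\qquad\text{for all }\nu\in\mathcal G. \tag{13}$$

In particular the network is not trivial. Moreover, some $\nu\in\mathcal G$ has $F_\nu(Y)\ge\rho F_\nu^*$. For this gauge (11) and (13) give $f_\nu(X)\ge(1-O(n^{-1/2}))\,\rho f_\nu^*$, which proves the lemma. □

Next we put a nearly extremal choice in (3) into a convenient form.

**Lemma 6.** *Let $0<\lambda<\lambda_d$. There are numbers $t_e>0$ and vectors $u_e\in\mathbb R^d$ ($e=1,\dots,m$), a symmetric matrix $S$ with entries $\pm1$, and a diagonal $d\times d$ matrix $\Lambda$ with $\operatorname{tr}\Lambda>\lambda$, such that*
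$$\sum_et_e^2=1,\qquad\sum_eu_eu_e^\top=I,\qquad t_e\sum_fS_{ef}t_fu_f=\Lambda u_e\ \text{ for all }e. \tag{14}$$
*Moreover, the indices can be arranged in pairs $e,\bar e$ with $t_{\bar e}=t_e$ and $u_{\bar e}=-u_e$.*

**Proof.** Choose $P$ and $t$ for which the sum in (3) exceeds $\lambda$. By continuity we may assume $t>0$. Let $S_{ef}$ be the sign of $P_{ef}$, taken as 1 at zero entries, and let $M_{ef}=t_eS_{ef}t_f$. Then $\operatorname{tr}(MP)>\lambda$.

By Ky Fan's maximum principle, the sum of the $d$ largest eigenvalues of $M$ is at least $\operatorname{tr}(MP)$. Put these eigenvalues on the diagonal of $\Lambda$, and let $U$ have corresponding orthonormal eigenvectors as its columns. Then $U^\top U=I$ and $MU=U\Lambda$, which is (14) for the rows $u_e^\top$ of $U$.

To obtain the pairs, replace $t$, $U$ and $S$ by
$$\frac1{\sqrt2}\begin{pmatrix}t\\t\end{pmatrix},\qquad\frac1{\sqrt2}\begin{pmatrix}U\\-U\end{pmatrix},\qquad\begin{pmatrix}S&-S\\-S&S\end{pmatrix}.$$
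This preserves (14), with the same $\Lambda$. □

**Proof of Theorem 1(c).** Choose $\lambda\in(0,\lambda_d)$ with $\frac{\sigma+1}2\lambda>\kappa'$, and take the data of Lemma 6. Put
$$\xi_e=\sum_fS_{ef}t_fu_f=\Lambda u_e/t_e.$$
The pairing gives $\sum_et_eu_e=0$ and $\xi_{\bar e}=-\xi_e$.

Let $C$ be the $d\times m$ matrix with columns $t_eu_e$. Call an $m\times d$ matrix $R$, with rows $r_e^\top$, *feasible* if $CR=I$. The feasible matrices are those of the form $A+BY$, where $A$ has rows $u_e^\top/t_e$ and the columns of $B$ span the kernel of $C$. They thus define a matrix problem, and still do so after the rows are multiplied by positive weights. Every feasible $R$ satisfies
$$\sum_et_e^2\langle\xi_e,r_e\rangle=\operatorname{tr}(\Lambda CR)=\operatorname{tr}\Lambda>\lambda. \tag{15}$$

With a vector $z\in\mathbb R^m$ we associate the function $\gamma(x)=\nu_\sigma(\langle Cz,x\rangle)$ on $\mathbb R^d$. There is always a feasible $R$ with
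$$\gamma(r_e)\le\nu_\sigma(z_e)\quad\text{for all }e. \tag{16}$$
This is clear if $g=Cz$ vanishes. Otherwise $R=A+(z-Ag)g^\top/|g|^2$ is feasible and satisfies $Rg=z$.

For each of the two objectives we now choose vectors $z^1,\dots,z^m$ whose associated functions $\gamma_1,\dots,\gamma_m$ have the following properties:

(i) for each $j$, some feasible $R$ has cost at most 1 under $\gamma_j$;

(ii) each feasible $R$ has cost greater than $\frac{\sigma+1}2\lambda$ under some $\gamma_j$.

*Minisum.* Let the cost be $\sum_et_e^2\gamma_j(r_e)$, and take $z^j=\delta_j/t_j^2$, so that $Cz^j=u_j/t_j$. Property (i) follows from (16). By (6) and $\sum_jt_ju_j=0$ we have, for all $x$ and $e$,
$$\sum_jt_j^2\gamma_j(x)=\frac{\sigma+1}2\sum_jt_j|\langle u_j,x\rangle|\ge\frac{\sigma+1}2\langle\xi_e,x\rangle.$$
Together with (15) this yields
$$\sum_jt_j^2\sum_et_e^2\gamma_j(r_e)>\frac{\sigma+1}2\lambda,$$
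and (ii) follows because $\sum_jt_j^2=1$.

*Minimax.* Let the cost be $\max_e\gamma_j(r_e)$, and take
$$z^j_e=\frac{(\sigma+1)S_{je}+\sigma-1}{2\sigma}\in\Big\{1,-\frac1\sigma\Big\},\qquad\text{so that}\qquad Cz^j=\frac{\sigma+1}{2\sigma}\,\xi_j.$$
All $\nu_\sigma(z^j_e)$ equal 1, so (i) follows from (16). By (15), some $e$ has $\langle\xi_e,r_e\rangle>\lambda$. Then
$$\gamma_{\bar e}(r_e)=\nu_\sigma\Big(-\frac{\sigma+1}{2\sigma}\langle\xi_e,r_e\rangle\Big)>\frac{\sigma+1}2\lambda,$$
which is (ii).

In both cases the functions $\gamma_j+\eta|\cdot|$ with $\eta>0$ are gauges of skewness at most $\sigma$. For these gauges (ii) remains true, while (i) holds with $1+O(\eta)$ in place of 1. The problem is not trivial, as $R=0$ is not feasible. For small $\eta$ its regret ratio therefore exceeds $\kappa'$, and Lemma 5 provides the required network. □

## 5. A prescribed family of gauges

Often the doubt concerns only a few gauges $\nu_1,\dots,\nu_k$. One may then solve the problem for each of them and blend the solutions, much as the projection median of Durocher and Kirkpatrick (2009) blends one-dimensional medians. We show that blending with matrix coefficients determines the worst case exactly.

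For $\alpha\in(0,\infty)^k$ put $N_\alpha=\sum_i\alpha_i\nu_i$ and
$$\pi(\alpha)=\min_{M_1+\dots+M_k=I}\ \max_i\ \max_{y\ne0}\ \frac{N_\alpha(M_iy)}{\alpha_i\nu_i(y)}, \tag{17}$$
where the $M_i$ are real $d\times d$ matrices. No network appears in this expression.

**Theorem 7.** *For $q=1$ and any gauges $\nu_1,\dots,\nu_k$ on $\mathbb R^d$, the supremum of the regret ratio over all networks equals $\sup_\alpha\pi(\alpha)$.*

**Proof.** Write $\pi^*=\sup_\alpha\pi(\alpha)$ and $f_i=f_{\nu_i}$. For the upper bound we may assume that $\pi^*$ is finite. Given a network, let $X^i$ be optimal for $\nu_i$. Given $\alpha$, take optimal matrices in (17) and let $X=\sum_iX^iM_i^\top$. Since $\sum_iM_i=I$ we have $r_e(X)=\sum_iM_ir_e(X^i)$, and so
$$\sum_i\alpha_if_i(X)=\sum_eN_\alpha(r_e(X))\le\pi^*\sum_i\alpha_if_i^*. \tag{18}$$

The set of vectors in $\mathbb R^k$ that dominate $(f_i(X))_i$ for some layout $X$ is convex. It is also closed, because the $f_i$ have compact level sets. If it did not contain $\pi^*(f_i^*)_i$, strict separation would give some $\alpha\ge0$ with
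$$\inf_X\sum_i\alpha_if_i(X)>\pi^*\sum_i\alpha_if_i^*.$$
As $f_i\ge0$, this would remain true after a small increase of all $\alpha_i$, contradicting (18). Hence the regret ratio is at most $\pi^*$.

For the lower bound fix $\alpha$ and $0<\beta<\pi(\alpha)$. Rescaling the gauges does not affect regret ratios, so we may assume that all $\alpha_i=1$. Write $N=\sum_i\nu_i$.

Consider the affine space of tuples $M=(M_1,\dots,M_k)$ with sum $I$. Its closed subsets $\{M\mid N(M_iy)\le\beta\}$, indexed by the pairs $(i,y)$ with $\nu_i(y)=1$, have empty intersection. The finitely many in which $y$ lies on a coordinate axis have a compact intersection. So some finite subfamily, indexed by pairs $(i_e,y_e)$, already has empty intersection.

When finitely many finite convex functions are nowhere all negative on a convex set, some convex combination of them is nonnegative on that set (Rockafellar, 1970, Theorem 21.1). There are therefore weights $w_e\ge0$ with sum 1 such that
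$$\sum_ew_eN(M_{i_e}y_e)\ge\beta\qquad\text{for all }M. \tag{19}$$

The vectors $r_e=w_eM_{i_e}y_e$ define a matrix problem, whose unknown is obtained by stacking $M_1^\top,\dots,M_{k-1}^\top$. By (19) it is not trivial, and its objectives satisfy $\sum_iF_i(M)\ge\beta$ for all $M$. Choosing $M_i=I$ and all other matrices zero shows that
$$F_i^*\le\sum_{e:\,i_e=i}w_e,\qquad\text{so}\qquad\sum_iF_i^*\le1.$$
Its regret ratio is thus at least $\beta$, and Lemma 5 completes the proof. □

**Corollary 8.** *Let $\nu_1,\nu_2$ be norms on $\mathbb R^d$ that are invariant under permutations and sign changes of the coordinates, and let*
$$\tau=\max_{y\ne0}\frac{\nu_1(y)}{\nu_2(y)}\cdot\max_{y\ne0}\frac{\nu_2(y)}{\nu_1(y)}.$$
*For $q=1$ the supremum of the regret ratio of this pair over all networks is $(1+\sqrt\tau)/2$.*

**Proof.** The function minimised in (17) is convex, and it is unchanged when both matrices are conjugated by the same signed permutation matrix. By averaging we may assume $M_1=sI$ and $M_2=(1-s)I$. Let $a$ and $b$ be the maxima of $\alpha_2\nu_2/(\alpha_1\nu_1)$ and of its reciprocal, so that $ab=\tau$. Then
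$$\pi(\alpha)=\min_s\max\{|s|(1+a),\,|1-s|(1+b)\}=1+\frac{\tau-1}{2+a+b}.$$
This is largest when $\alpha$ is chosen so that $a=b=\sqrt\tau$. □

The rectilinear and Euclidean norms have $\tau=\sqrt d$, while the rectilinear and Chebyshev norms have $\tau=d$. For the minisum problem we thus obtain the following best possible guarantees.

| Gauges to be served by one layout | $d=2$ | $d=3$ | any $d$ |
|---|---|---|---|
| Rectilinear and Euclidean | $1.094\ldots$ | $1.158\ldots$ | $(1+d^{1/4})/2$ |
| Rectilinear and Chebyshev | $1.207\ldots$ | $1.366\ldots$ | $(1+\sqrt d)/2$ |
| All norms | $4/3$ | $1.618\ldots$ | $\lambda_d$ |
| All gauges of skewness at most $\sigma$ | $\frac23(\sigma+1)$ | $\frac{1+\sqrt5}4(\sigma+1)$ | $\frac{\sigma+1}2\lambda_d$ |

Since $\lambda_d\le\sqrt d$, two familiar norms already force more than half of the worst ratio over all norms.

## 6. Concluding remarks

With many facilities the usual centroid method loses its guarantee, but corrected weights restore one that is independent of the size of the network. For the minisum and minimax objectives no other way of choosing a layout has a better worst case over all networks.

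Theorem 4 does not use the network structure. It also shows that in linear regression with $d$ responses, one weighted least squares fit comes within a factor arbitrarily close to $\lambda_d$ of the least sum of residual norms, for all norms on $\mathbb R^d$ at once.

Some questions remain. The networks of Lemma 5 are large, and we have not determined the best ratio for a fixed number of facilities. By Theorem 3 the minisum ratio is then smaller than $\kappa$ once $d$ is large enough. For $1<q<\infty$ we have proved the upper bound $\kappa$ but do not claim that it is sharp. Finally, the layout delivered by the linear programme need not be a centroid layout, and we do not know whether the weights of Theorem 4 can be found in polynomial time.
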